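# Nested Dimension Reduction on the Probability Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability distribution can be shortened by merging outcomes, and the desired length is often not known in advance. Given $p_1\ge\dots\ge p_n>0$ and $m<n$, Bruno studied the $m$-dimensional aggregation of $p$ that is closest to $p$ in Kullback–Leibler divergence, and approximated its value $OPT_m$ to within one bit. We ask whether one sequence of merges can serve all dimensions. We construct, in $O(n\log n)$ time, a sequence whose divergence in every dimension $m$ is at most $\min\{OPT_m+0.0861,\ 1.387\,OPT_m\}$. These guarantees also hold with the lower bound $-\log(p_1+\dots+p_m)$ in place of $OPT_m$. Against that bound our constants, before rounding, are optimal even for a single dimension. Against $OPT_m$, no method based on one sequence of merges can guarantee an additive error below $5/3-\log_2 3>0.0817$, whatever its running time.

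## 1. Introduction

Merging outcomes is one of the simplest forms of *dimension reduction*. It replaces a random variable $X$ by a function of $X$ with fewer values, whose distribution is called an *aggregation* of the distribution of $X$. When the same data are needed at several resolutions, the reductions should be *nested*: each coarse description should be computable from any finer one, without access to $X$.

In [1], Bruno considers a sorted distribution $p=(p_1,\dots,p_n)$ and seeks the $m$-dimensional aggregation $q$ that minimizes $D(q\Vert p)=\sum_{i\le m}q_i\log(q_i/p_i)$. He proves that this problem is strongly NP-hard and that its optimal value $OPT_m$ is at least $L_m=-\log(p_1+\dots+p_m)$. He also gives a First-Fit algorithm that achieves less than $L_m+1$. The algorithm is run separately for each $m$, and nesting is not considered. Better additive guarantees, multiplicative guarantees and other divergences are left open.

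A related objective is the entropy of $q$, which arises in Vidyasagar's work on order reduction [2]. In [3], Cicalese, Gargano and Vaccaro show that stopping Huffman's algorithm [4] at $m$ blocks maximizes entropy up to the additive constant
$$\sigma=\frac{\ln 4-1-\ln\ln 4}{\ln 2}=0.08607\ldots,$$
which also appears in Gallager's redundancy bound [5]. Their aggregations are nested, and their argument is the closest precedent for ours: merged blocks stay within a factor of two of one another, and this limits the loss of entropy. Huffman's algorithm, however, pushes the distribution towards uniformity, and its error for the objective of [1] is unbounded.

Nesting has been studied for other objectives. In [6,7], a single hierarchical clustering is compared with the best clustering of each size. In [8], de Bruijn and Erdős cut a circle one point at a time, and show that two is the best asymptotic bound on the ratio of the longest arc to the shortest. In [9], Im et al. maintain approximately proportional shares of a divisible resource with few reallocations. We also mention the work of Zeng [10], who bounds the divergence from a truncated sampler to its source by constants of the forms $C$ and $C-1-\ln C$, as we do. There a tree produces one output distribution, through truncation at its nodes.

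In this paper, we ask how much is lost when the reductions of [1] must be nested. Our main result is that every $p$ has a sequence of merges along which, in every dimension $m$, the ratios $q_1/p_1,\dots,q_m/p_m$ are at least one and within a factor of two of one another. It follows that
$$D(q\Vert p)\le\min\{L_m+\sigma,\ (\ln 4)L_m\}\qquad\text{for all $m$ simultaneously.}$$
Even for one value of $m$, this lowers the additive guarantee of [1] from $1$ to $\sigma$ and supplies a multiplicative guarantee.

Section 2 formulates the problem. In Section 3, we show that neither constant can be lowered relative to $L_m$, and that nesting can force an error of $5/3-\log 3$ relative to $OPT_m$. The latter is within $0.0044$ bits of our guarantee; we do not close this last gap. Section 4 contains the algorithm. In Section 5, we treat other divergences and other reference vectors, obtaining the entropy guarantee of [3] as a special case. We also give a linear-time variant, with weaker constants, in which the $m$ most probable symbols represent themselves.

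## 2. Statement of the Problem and Preliminaries

We write $\log$ for the base-2 logarithm and $H$ for Shannon entropy. Running times count arithmetic operations and comparisons. Let $\mathcal P_n$ be the set of probability vectors with $p_1\ge\dots\ge p_n>0$.

Fix $p\in\mathcal P_n$. A partition of $\{1,\dots,n\}$ into $m$ nonempty blocks defines an *aggregation* $q\in\mathcal P_m$, the sorted vector of the masses of its blocks. Let $\mathcal A_m(p)$ be the set of these vectors. For a positive probability vector $q$ of length $m$ and a positive vector $w$ of length at least $m$, put
$$D(q\Vert w)=\sum_{i=1}^m q_i\log\frac{q_i}{w_i}.$$
For $m<n$, define
$$OPT_m=\min_{q\in\mathcal A_m(p)}D(q\Vert p),\qquad S_m=\sum_{i=1}^m p_i,\qquad L_m=-\log S_m,\qquad lb_m(p)=\frac{(p_1,\dots,p_m)}{S_m}.$$
As observed in [1], substituting $p_i=S_m\,lb_m(p)_i$ gives
$$D(q\Vert p)=L_m+D(q\Vert lb_m(p)),\tag{1}$$
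and hence $OPT_m\ge L_m$. We call $D(q\Vert p)-L_m$ the *excess* of $q$, and $D(q\Vert p)-OPT_m$ its *regret*. The regret is never larger than the excess.

A *hierarchy* $\mathcal H$ is a sequence of partitions $\Pi_n,\dots,\Pi_1$ in which $\Pi_n$ consists of singletons and $\Pi_m$ is obtained by merging two blocks of $\Pi_{m+1}$. We write $q^{(m)}$ for the aggregation defined by $\Pi_m$, and set
$$E(\mathcal H)=\max_{m<n}\big(D(q^{(m)}\Vert p)-L_m\big),\qquad R(\mathcal H)=\max_{m<n}\big(D(q^{(m)}\Vert p)-OPT_m\big).$$

**Problem 1.** *Given $p\in\mathcal P_n$, construct a hierarchy whose excess and regret are small in every dimension. In particular, how large are*
$$E^*=\sup_p\min_{\mathcal H}E(\mathcal H)\qquad\text{and}\qquad R^*=\sup_p\min_{\mathcal H}R(\mathcal H),$$
*where $p$ ranges over all $\mathcal P_n$ with $n\ge2$?*

We call $R^*$ the *price of nesting*. Its finiteness is not obvious. The following two natural constructions have unbounded excess, and therefore unbounded regret, since $OPT_m<L_m+1$ by [1].

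*Huffman's algorithm.* Let $p=(\frac12,\frac1{2k},\dots,\frac1{2k})$, with $k\ge2$ small entries. Repeatedly merging the two lightest blocks gives $q^{(2)}=(\frac12,\frac12)$. Then $D(q^{(2)}\Vert p)=\frac12\log k$, while $L_2<1$.

*Repeated optimal reduction.* Start from the uniform distribution, and repeatedly replace the current vector by its own optimal aggregation with one entry fewer. The first step gives $(2,1,\dots,1)/n$. From $(k,1,\dots,1)/n$ with $k\ge2$, merging two small entries costs $2/n$, while enlarging the first entry costs $\frac{k+1}{n}\log(1+\frac1k)<2/n$. Thus $q^{(m)}=(n-m+1,1,\dots,1)/n$, whose excess tends to $\log m$ as $n\to\infty$.

We will instead control every coordinate of $q$. For $\rho>1$, call a probability vector $q$ of length $m$, sorted or not, *$\rho$-balanced* if there is a $c\ge1$ such that
$$c\,p_i\le q_i\le\rho c\,p_i\qquad(i=1,\dots,m).$$
Put
$$\gamma_\rho=\frac{\rho\ln\rho}{\rho-1},\qquad \sigma_\rho=\frac{\gamma_\rho-1-\ln\gamma_\rho}{\ln2},$$
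so that $\gamma_\rho>1$, $\gamma_2=\ln4$ and $\sigma_2=\sigma$.

The next lemma is a reverse Pinsker inequality of a known type; see [3] for uniform $v$ and [11] for general pairs. We include its short proof.

**Lemma 1.** *Let $u,v$ be positive probability vectors of equal length, and suppose that $v_i\le xu_i\le\rho v_i$ for all $i$. Then*
$$D(u\Vert v)\le\min\{\sigma_\rho,\ (\gamma_\rho-1)\log x\}.$$
*In particular, every $\rho$-balanced $q$ of length $m$ satisfies*
$$D(q\Vert p)\le\min\{L_m+\sigma_\rho,\ \gamma_\rho L_m\}.\tag{2}$$

*Proof.* The numbers $t_i=xu_i/v_i$ lie in $[1,\rho]$ and satisfy $\sum_i v_it_i=x$. By convexity, $t\ln t\le\gamma_\rho(t-1)$ on $[1,\rho]$. Hence
$$(\ln2)\,D(u\Vert v)=\frac1x\sum_i v_it_i\ln t_i-\ln x\le\gamma_\rho\Big(1-\frac1x\Big)-\ln x.$$
The right side is largest at $x=\gamma_\rho$, which gives the first bound. The inequality $1-1/x\le\ln x$ gives the second.

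For (2), take $u=q$, $v=lb_m(p)$ and $x=1/(cS_m)$. Since $c\ge1$, we have $\log x\le L_m$, and (1) completes the proof. ∎

We also need to reorder blocks without losing coordinatewise bounds.

**Lemma 2.** *Let $a$ and $b$ be nonincreasing vectors, and suppose that $a_i\le x_i\le b_i$ for all $i$. If $i<j$ and $x_i\le x_j$, the bounds still hold after $x_i$ and $x_j$ are exchanged. Consequently, they still hold after $x$ is sorted in nonincreasing order.*

*Proof.* Both values lie in $[a_i,b_j]$, which is contained in $[a_i,b_i]$ and in $[a_j,b_j]$. Sorting can be carried out by a sequence of such exchanges. ∎

## 3. Hardness

This section gives three obstructions. The first two are unconditional, and the third is computational.

If $p$ is uniform on $n$ symbols and the blocks have cardinalities $t_1,\dots,t_m$, then
$$D(q\Vert p)=\frac1n\sum_{i=1}^m F(t_i),\qquad\text{where }F(t)=t\log t.\tag{3}$$
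We begin with a limit that applies even without nesting.

**Theorem 1.** *Let $p\in\mathcal P_n$ be uniform and let $m<n\le2m$. Then $OPT_m=2(n-m)/n$. Consequently, over all distributions and dimensions,*
$$\sup_{p,m}\,(OPT_m-L_m)\ge\sigma\qquad\text{and}\qquad\sup_{p,m}\frac{OPT_m}{L_m}\ge\ln4.$$
*If $m<n<2m$, the uniform distribution has no $\rho$-balanced aggregation of length $m$ with $\rho<2$.*

*Proof.* Convexity gives $F(t)\ge2(t-1)$ for all positive integers $t$, with equality for $t=1,2$. Since $n\le 2m$, there is a partition into $m$ blocks of these two cardinalities. By (3), $OPT_m=2(n-m)/n$, and therefore
$$OPT_m-L_m=\varphi(n/m),\qquad\text{where }\varphi(x)=2\Big(1-\frac1x\Big)-\log x.\tag{4}$$
As $n/m\to\ln4$, this tends to $\varphi(\ln4)=\sigma$. For $n=m+1\to\infty$, we get
$$\frac{OPT_m}{L_m}=\frac{2/n}{\log(n/(n-1))}\longrightarrow\ln4.$$
Finally, if $m<n<2m$, every partition into $m$ blocks has a singleton and a block with at least two elements. ∎

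The next obstruction is caused by nesting itself. The idea is a parity conflict: a fair die splits evenly into pairs and into triples, but a triple is not a union of pairs. Let
$$\tau=\frac53-\log3=0.08170\ldots,\qquad\tau'=\frac12\log3-\frac23=0.12581\ldots$$

**Theorem 2.** *Let $p$ be uniform on $6k$ symbols. Every hierarchy has regret at least $\tau\tau'/(\tau+\tau')>0.0495$ in one of the dimensions $2k$ and $3k$. If $k=1$, it has regret at least $\tau$ in dimension $2$ or at least $\tau'$ in dimension $3$. In particular, $R^*\ge\tau$.*

*Proof.* Both dimensions admit partitions into equal blocks, so regret and excess coincide in both.

For an integer $d\ge2$, let $\Delta_d=F(d+1)-2F(d)+F(d-1)$. By convexity, every positive integer $t$ satisfies
$$F(t)\ge F(d)+\frac{F(d+1)-F(d-1)}2\,(t-d)+\frac{\Delta_d}2\,|t-d|.\tag{5}$$
Direct calculation gives $\Delta_3=6\tau$ and $\Delta_2=6\tau'$. Define
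$$V_3=\sum_{B\in\Pi_{2k}}\big||B|-3\big|,\qquad V_2=\sum_{B\in\Pi_{3k}}\big||B|-2\big|.$$
Sum (5) over the blocks of $\Pi_{2k}$ with $d=3$, and over those of $\Pi_{3k}$ with $d=2$. In each case $d$ is the average cardinality, so the linear terms cancel. Using (3), we obtain
$$D(q^{(2k)}\Vert p)-OPT_{2k}\ge\frac{\tau V_3}{2k},\qquad D(q^{(3k)}\Vert p)-OPT_{3k}\ge\frac{\tau'V_2}{2k}.\tag{6}$$

Each block of $\Pi_{2k}$ either has cardinality different from $3$, or contains a block of $\Pi_{3k}$ of odd cardinality. Hence $V_3+V_2\ge2k$. If $r$ is the larger of the two regrets, (6) gives $r/\tau+r/\tau'\ge1$, which is the first claim.

Both $V_3$ and $V_2$ are even, because the corresponding signed deviations sum to zero. For $k=1$, one of them is therefore at least $2$, and (6) gives the second claim. ∎

Finally, we show that finding the best hierarchy for a given input is intractable. We use the NP-complete problem PARTITION [12], which asks whether given positive integers can be divided into two groups of equal sum.

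**Theorem 3.** *Given a rational $p\in\mathcal P_n$, it is NP-hard to find a hierarchy that minimizes $E(\mathcal H)$.*

*Proof.* The reduction makes dimension $3$ the bottleneck. Let $a_1\ge\dots\ge a_s$ be an instance of PARTITION with sum $T$. Put $\epsilon=1/100$, $n=s+4$, and
$$p=\frac1{4+\epsilon}\Big(1,1,1,1,\frac{\epsilon a_1}T,\dots,\frac{\epsilon a_s}T\Big),\qquad z=\frac1{4+\epsilon}\Big(2,\,1+\frac\epsilon2,\,1+\frac\epsilon2\Big).$$
Call the first four symbols heavy and the others light.

The vector $lb_3(p)$ is uniform, so $q\in\mathcal A_3(p)$ has excess $\log3-H(q)$. Some block contains two heavy symbols, so $q_1\ge z_1>1/3$. Writing $h$ for binary entropy, we have $H(q)\le h(q_1)+1-q_1$, with equality exactly when $q_2=q_3$. This bound is strictly decreasing for $q_1>1/3$. Thus the excess of $q$ is at least
$$E_0=\log3-H(z)\ge\log3-(2-z_1)>0.08,$$
and it equals $E_0$ only when $q=z$.

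A partition with masses $z$ has exactly two heavy symbols, and nothing else, in its first block. Each other block has one heavy symbol and half of the light mass. So $z\in\mathcal A_3(p)$ implies that the instance is solvable.

Conversely, suppose that an equal division is given. For $m=n-1,\dots,4$, merge symbol $m+1$ into the block of symbol $1$ or of symbol $2$, according to its group. Then merge symbols $3$ and $4$, then the blocks of $1$ and $2$, and then the two remaining blocks. This gives $q^{(3)}=z$. In every other dimension, $q^{(m)}_i\le(1+\epsilon)\,lb_m(p)_i$ for all $i$, so the excess is at most $\log(1+\epsilon)<E_0$. Hence $\min_{\mathcal H}E(\mathcal H)=E_0$.

It follows that an optimal hierarchy has $q^{(3)}=z$ if and only if the instance is solvable. ∎

## 4. Approximation

We now construct a hierarchy whose aggregations are all $2$-balanced. By Theorem 1, no smaller factor is possible in general.

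Think of the blocks as occupying numbered positions, and call $q_i/p_i$ the *load* of position $i$. In passing from dimension $m+1$ to dimension $m$, position $m+1$ is closed. It is natural to send its block to the least loaded remaining position, as in list scheduling [13]. The difficulty is that this block may have grown in earlier steps, and may more than double the load of its recipient.

We therefore first move the *lightest* block to the closing position. By Lemma 2, this exchange preserves the current bounds on the loads. After it, the merge at most doubles the smallest load.

For use in Section 5, we state the algorithm for a reference vector $w_1\ge\dots\ge w_n>0$. Problem 1 corresponds to $w=p$.

> **Algorithm 1: SwapMerge**$(p,w)$
>
> 1. Put the block $B_i=\{i\}$ in position $i$, for $i=1,\dots,n$. Throughout, $q_i$ is the mass of the block in position $i$.
> 2. For $m=n-1,\dots,1$:
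>    - (a) Choose $j\le m+1$ minimizing $q_j$, and exchange $B_j$ with $B_{m+1}$.
>    - (b) Choose $k\le m$ minimizing $q_k/w_k$.
>    - (c) Replace $B_k$ by $B_k\cup B_{m+1}$, and close position $m+1$. The remaining blocks form $\Pi_m$.
> 3. Output the sequence of merges.

Ties are broken arbitrarily. To implement the algorithm, represent blocks as nodes of the merge tree, and keep the open positions in two heaps, keyed by $q_i$ and by $q_i/w_i$. An iteration makes a constant number of minimum queries, key changes and deletions. The total time is $O(n\log n)$.

**Lemma 3.** *For every $m$, there is a $c\ge\min_{i\le n}p_i/w_i$ such that the aggregation produced by SwapMerge satisfies*
$$\max\{p_i,\ cw_i\}\le q^{(m)}_i\le\max\{p_i,\ 2cw_i\}\qquad(i=1,\dots,m).\tag{7}$$

*Proof.* Both bounds in (7) are nonincreasing in $i$. By Lemma 2, it suffices to prove them for the masses listed by position. Initially $q_i=p_i$, and they hold with $c=\min_i p_i/w_i$.

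Suppose that they hold for positions $1,\dots,m+1$ with some $c$. In step (a) we have $q_j\le q_{m+1}$, so by Lemma 2 they still hold after the exchange. From this point on, position $m+1$ contains a lightest block.

Let $k$ be chosen in step (b), and put $c'=q_k/w_k$. The lower bound at position $k$ gives $c'\ge c$. Before the merge, every $i\le m$ satisfies
$$
\begin{aligned}
q_i&\ge\max\{p_i,\ c'w_i\}&&\text{(by the choice of $k$)},\\
q_i&\le\max\{p_i,\ 2c'w_i\}&&\text{(since $c'\ge c$)}.
\end{aligned}
$$
Among these positions only $k$ changes. Its mass increases to
$$q_k+q_{m+1}\le2q_k=2c'w_k.$$
Thus the bounds hold for positions $1,\dots,m$ with $c'$ in place of $c$. ∎

We can now state our main result.

**Theorem 4.** *For every $p\in\mathcal P_n$, SwapMerge$(p,p)$ computes in $O(n\log n)$ time a hierarchy in which every $q^{(m)}$, $m<n$, is $2$-balanced and satisfies*
$$D(q^{(m)}\Vert p)\le\min\{L_m+\sigma,\ (\ln4)L_m\}\le\min\{OPT_m+\sigma,\ (\ln4)OPT_m\}.\tag{8}$$
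*Neither constant in the first inequality can be decreased, even for a single aggregation. Moreover,*
$$E^*=\sup_{p,m}\,(OPT_m-L_m)=\sigma\qquad\text{and}\qquad\frac53-\log3\le R^*\le\sigma.\tag{9}$$

*Proof.* For $w=p$, Lemma 3 gives $c\ge1$, and (7) becomes $cp_i\le q^{(m)}_i\le2cp_i$. Lemma 1 with $\rho=2$ gives the first inequality in (8), and $L_m\le OPT_m$ gives the second. Theorem 1 shows that the constants in the first inequality are optimal.

Every hierarchy satisfies $E(\mathcal H)\ge\max_m(OPT_m-L_m)$. Together with Theorem 1 and (8), this yields
$$\sigma\le\sup_{p,m}\,(OPT_m-L_m)\le E^*\le\sigma.$$
Finally, $R^*\le E^*$, and $R^*\ge\tau$ by Theorem 2. ∎

Thus nesting does not increase the worst-case excess at all, although by Theorem 2 it does cause a loss on particular inputs.

## 5. Extensions

### 5.1. Other Divergences

By (1), the problem of [1] amounts to approximating $lb_m(p)$. We may measure this approximation by any $f$-divergence
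$$D_f(u\Vert v)=\sum_i v_if(u_i/v_i),$$
where $f:(0,\infty)\to\mathbb R$ is convex and $f(1)=0$. The same hierarchy attains the optimal worst-case bound for all of them. Define
$$\varphi_f(x)=(2-x)f(1/x)+(x-1)f(2/x),\qquad C_f=\max_{1\le x\le2}\varphi_f(x).$$

**Theorem 5.** *The hierarchy computed by SwapMerge$(p,p)$ satisfies $D_f(q^{(m)}\Vert lb_m(p))\le C_f$ for every $m<n$ and every such $f$. For each $f$,*
$$\sup_{p,m}\ \min_{q\in\mathcal A_m(p)}D_f(q\Vert lb_m(p))=C_f.$$

*Proof.* For $x>0$, convexity gives
$$f(t/x)\le(2-t)f(1/x)+(t-1)f(2/x)\qquad(1\le t\le2),\tag{10}$$
and it gives the reverse inequality at every positive integer $t$.

By Theorem 4, there is a $c$ such that the numbers $t_i=q^{(m)}_i/(cp_i)$ lie in $[1,2]$. Their mean under $lb_m(p)$ is $x=1/(cS_m)\in[1,2]$, and $q^{(m)}_i/lb_m(p)_i=t_i/x$. Averaging (10) gives $D_f(q^{(m)}\Vert lb_m(p))\le\varphi_f(x)\le C_f$.

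Now let $p$ be uniform, with $x=n/m\in(1,2]$. For a partition with cardinalities $t_1,\dots,t_m$, the reverse of (10) gives
$$D_f(q\Vert lb_m(p))=\frac1m\sum_{i=1}^m f(t_i/x)\ge\varphi_f(x).$$
These values of $x$ are dense in $[1,2]$, and $\varphi_f$ is continuous. ∎

For example, $C_f=3-2\sqrt2$ for total variation.

For Neyman's $\chi^2$-divergence, given by $f(t)=1/t-1$, we have $C_f=\varphi_f(3/2)=1/8$. In this case the price of nesting, defined with the objective $D_f(q\Vert lb_m(p))$, is *exactly* $1/8$. Indeed, the fair die has optimal value zero in dimensions $2$ and $3$. In dimension $3$, the cardinalities $(3,2,1)$ and $(4,1,1)$ cost $2/9$ and $1/2$. The only other choice, $(2,2,2)$, forces $(4,2)$ in dimension $2$, which costs $1/8$.

### 5.2. Other Reference Vectors

The additive guarantee extends to reference vectors that decrease no faster than $p$. As in [3], we separate the large symbols, which are left alone, from the balanced remainder.

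**Theorem 6.** *Let $p\in\mathcal P_n$ and $w_1\ge\dots\ge w_n>0$, and suppose that $p_i/w_i$ is nonincreasing in $i$. Then SwapMerge$(p,w)$ satisfies, for every $m<n$,*
$$D(q^{(m)}\Vert w)\le\min_{y\in\mathcal A_m(p)}D(y\Vert w)+\sigma.$$

*Proof.* Write $q=q^{(m)}$, and take $c$ from Lemma 3. The indices $i\le m$ with $p_i>2cw_i$ form an initial segment $\{1,\dots,r\}$, possibly empty. By (7),
$$q_i=p_i\quad(i\le r),\qquad cw_i\le q_i\le2cw_i\quad(r<i\le m).$$
Since $S_m<1$, we have $r<m$. Put $Q=\sum_{i=r+1}^m q_i$, $W=\sum_{i=r+1}^m w_i$ and $\lambda=Q/W\in[c,2c]$. Define the probability vector
$$z=(p_1,\dots,p_r,\lambda w_{r+1},\dots,\lambda w_m).$$
Apply Lemma 1 to $u=(q_i/Q)_{r<i\le m}$ and $v=(w_i/W)_{r<i\le m}$, with $x=\lambda/c$ and $\rho=2$. This gives
$$D(q\Vert w)-D(z\Vert w)=Q\,D(u\Vert v)\le\sigma.$$

It remains to show that $D(z\Vert w)\le D(y\Vert w)$ for every $y\in\mathcal A_m(p)$. The numbers $\delta_i=\log(z_i/w_i)$ are nonincreasing, and they are constant for $i>r$. The symbols $1,\dots,k$ occupy at most $k$ blocks, so $y_1+\dots+y_k\ge S_k$. Summation by parts now yields
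$$
\begin{aligned}
D(y\Vert w)-D(z\Vert w)&=D(y\Vert z)+\sum_{i=1}^m(y_i-z_i)\delta_i\\
&=D(y\Vert z)+\sum_{k=1}^r(\delta_k-\delta_{k+1})(y_1+\dots+y_k-S_k)\ \ge\ 0.\qquad∎
\end{aligned}
$$

For $0\le\beta\le1$, the choice $w_i=p_i^\beta$ satisfies the hypotheses and gives the objective
$$\beta D(q\Vert p)-(1-\beta)H(q).$$
At $\beta=1$ this is the objective of [1]. At $\beta=0$, SwapMerge is Huffman's algorithm, and we recover the entropy guarantee of [3].

### 5.3. Keeping the Most Probable Symbols

An aggregation is a sorted vector of masses, so its $i$-th block need not contain symbol $i$. When symbols have a meaning, one may want the $m$ most probable ones to represent themselves.

A *substitution tree* assigns to each symbol $j\ge2$ a substitute $\pi(j)<j$. Let $g_m(j)$ be the first of $j,\pi(j),\pi(\pi(j)),\dots$ that is at most $m$. The fibers of the maps $g_m$ form a hierarchy, and $g_m$ fixes $1,\dots,m$.

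Exchanges are no longer available. We instead sweep through the positions from left to right, raising each load to a threshold that doubles after every sweep.

> **Algorithm 2: Sweep**$(p)$
>
> 1. Set $q_i=p_i$ for all $i$, and set $c=1$ and $k=1$.
> 2. For $j=n,\dots,2$:
>    - (a) If $k\ge j$, double $c$ and set $k=1$.
>    - (b) Set $\pi(j)=k$, and add $q_j$ to $q_k$.
>    - (c) If $q_k\ge2cp_k$, increase $k$ by one.
> 3. Output $\pi$.

**Theorem 7.** *Let $X$ have distribution $p\in\mathcal P_n$. Sweep computes in $O(n)$ time a substitution tree such that, for every $m<n$, the vector $q_i=\Pr\{g_m(X)=i\}$, $i\le m$, is $4$-balanced. Hence*
$$D(q\Vert p)\le\min\{L_m+0.338,\ 1.849\,L_m\}.$$

*Proof.* We claim that whenever the positions $1,\dots,j$ remain between iterations, every $i\le j$ satisfies
$$2cp_i\le q_i<4cp_i\quad\text{if }i<k,\qquad cp_i\le q_i<2cp_i\quad\text{if }i\ge k.\tag{11}$$
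This is true initially. Assume it at the start of iteration $j$.

After step (a), we have $k<j$, the bounds (11) hold for all $i<j$, and $q_j<2cp_j$. This is immediate if the test fails. If the test succeeds, then before the doubling all positions $i<j$ have load in $[2c,4c)$, and position $j$ has load below $4c$. Doubling $c$ and setting $k=1$ gives the three assertions.

Step (b) increases the mass in position $k$ to
$$q_k+q_j<2cp_k+2cp_j\le4cp_k,$$
and step (c) restores (11) for the positions $1,\dots,j-1$. This proves the claim, and it also shows that $\pi(j)<j$.

After iteration $j=m+1$, we have $q_i=\Pr\{g_m(X)=i\}$ for $i\le m$. Since $c\ge1$, this vector is $4$-balanced by (11). Lemma 1 applies with $\sigma_4<0.338$ and $\gamma_4<1.849$. ∎

## 6. Concluding Remarks

A single merge tree preserves the proportions of the $m$ largest probabilities up to a factor of two, for all $m$ at once. Relative to $lb_m(p)$, this gives the best possible worst-case guarantee for every $f$-divergence. Relative to $OPT_m$, it places the price of nesting between $0.0817$ and $0.0861$ bits.

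The additive analysis of SwapMerge is tight for regret as well as for excess. Let $p$ be uniform on $2^j$ symbols, and let $2^{i-1}\le m<2^i$ with $i\le j$. The algorithm reaches $2^i$ equal blocks and then merges $2^i-m$ disjoint pairs of them. Its excess in dimension $m$ is therefore $\varphi(2^i/m)$, with $\varphi$ as in (4). For fixed $m$ and $j\to\infty$, nearly equal blocks show that $OPT_m-L_m\to0$. Choosing $2^i/m$ close to $\ln4$ makes the regret arbitrarily close to $\sigma$.

A smaller upper bound on $R^*$ would thus need a different algorithm. We leave open whether the fair die is the worst input, that is, whether $R^*=5/3-\log3$. It would also be interesting to find the best balance factor for substitution trees, which lies between $2$ and $4$ by Theorems 1 and 7.
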